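\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf Continuous Attractors of Self-Attention Dynamics:\\ A Parity Law for Polygonal Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a polygonal equilibrium of a self-attention dynamics, the influences acting on each token cancel out. Such equilibria have been believed to be always unstable. We ask whether attention can stabilize them, and show that for an invertible symmetric value matrix with a simple positive top eigenvalue the answer is a matter of parity: a stable noncollinear polygon exists, for some query and key matrices and some number of tokens, if and only if the number of positive eigenvalues is even. The stable polygons form continuous attractors, whose dimension grows linearly with the number of tokens and which survive all small perturbations of the weights. From almost every point of their basin, the tokens converge to pairwise distinct limits. For an open set of weights that includes positive definite value matrices, this is the outcome, with probability exponentially close to one, for tokens drawn uniformly from a region covering as large a fraction of the sphere as one prescribes.
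\end{abstract}

\section{Introduction}

When the layers of a transformer are read as instants of time, its tokens become agents that move on a sphere and interact through the query ($Q$), key ($K$) and value ($V$) matrices \cite{glpr}. Much of the theory of this model explains why the tokens merge into a few points, an idealization of the rank collapse seen in deep attention networks \cite{dong}.

Altafini \cite{alt} related the model to a multiagent Oja flow, which is the case of uniform attention, and divided its equilibria into consensus, bipartite consensus, clustering and polygonal equilibria. The last class, whose name comes from \cite{cap}, consists of the configurations at which the total influence on every token is zero. Theorem~2 of \cite{alt} asserts that they are all unstable, and the assertion also appears in the recent survey \cite{survey}. They have therefore had no role in the study of multistability.

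Several other ways of avoiding consensus are known. Splitting along an eigenvector of $V$ is analyzed in \cite{alt,ky}. Equilibria of every rank, and inputs that do not collapse, are obtained in \cite{wu} for masked attention and specially chosen value matrices. For causal attention, Yi \cite{yi} constructs isolated sinks with tokens away from the eigenvectors of $V$, among them one with three clusters. Attracting manifolds of clustered states appear in \cite{gao} in the limit of infinitely many tokens and dimensions, but they drift at finite size. Attracting manifolds of rank-two states are obtained in \cite{mem} by adding a recurrent memory to the model. Finally, it is classical that uniform \emph{repulsive} coupling drives agents to configurations of zero mean \cite{ss}. We know of no earlier example in which the unmodified model, with $V$ positive definite and for an open set of weights, has an attracting family of equilibria whose dimension grows with the number of tokens.

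In this paper we ask for which $V$ attention can make a polygon stable. We first show that at a polygon all attention scores vanish. Attention therefore acts on the multiagent Oja flow as a feedback that is zero at the equilibrium. This feedback can move the eigenvalues that govern the mean of the tokens, but it cannot change their product, and the sign of the product turns out to be the only obstruction. The same kind of determinant obstruction is known in delayed feedback control as the odd-number limitation \cite{nak}. For the converse we use classical pole placement \cite{sontag}.

The stable polygons behave differently from the attractors listed above. With head dimension $m\le d/2$, each token loses only $m$ of its $d-1$ degrees of freedom, and generically no two tokens merge. A continuum of equilibria usually requires a symmetry or an exact tuning of the parameters. Here neither is needed, and one open set of weights works for all large numbers of tokens. We also show that these attractors can capture random tokens which start far from them.

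\paragraph*{Notation} Norms are Euclidean or operator norms. A matrix is Hurwitz if all its eigenvalues have negative real part. ``Stable'' means Lyapunov stable. The $1$-Wasserstein distance is $W_1$.

\section{Model formulation}

Let $x=(x_1,\dots,x_n)\in(\Sp)^n$, $Q,K\in\R^{m\times d}$, $V\in\R^{d\times d}$ and $B=Q^TK$. The self-attention dynamics is
\begin{equation}\label{sa}
\dot x_i=P_iVz_i,\qquad z_i=\sum_{j=1}^nA_{ij}x_j,\qquad
A_{ij}=\frac{e^{x_i^TBx_j}}{\sum_{\ell}e^{x_i^TBx_\ell}},
\end{equation}
where $P_i=I-x_ix_i^T$. For $B=0$ it is the multiagent Oja flow. The first two moments of the tokens are
\[
\bar x=\frac1n\sum_jx_j,\qquad C=C(x)=\frac1n\sum_jx_jx_j^T .
\]
The matrix $C$ is positive semidefinite and has trace one. The \emph{rank} of $x$ is the dimension of the span of the tokens. We add invertibility to the standing assumption of \cite{alt}.

\begin{assumption}\label{ass}
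$V$ is symmetric and invertible, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and $\lambda_1>0$.
\end{assumption}

We write $p$ for the number of positive eigenvalues of $V$, counted with multiplicity. The sign of $\det(-V)$ is $(-1)^p$. When we perturb $V$, the perturbation need not be symmetric.

\section{Polygonal equilibria}

\subsection{Characterization}

A \emph{polygonal equilibrium}, or polygon, is a configuration with $Vz_i=0$ for all $i$. Call a subspace $E$ \emph{isotropic} if $u^TBv=0$ for all $u,v\in E$. An example is $\ker Q$.

\begin{lemma}\label{char}
Let $V$ be invertible. Then $x$ is a polygon if and only if $\bar x=0$ and the span of the tokens is isotropic. In that case $A_{ij}=1/n$ for all $i,j$, and the rank of $x$ is at most $d-\frac12\rank(B+B^T)$.
\end{lemma}

\begin{proof}
Sufficiency is clear. Conversely, let $z_i=0$ for all $i$. For any $i,h$,
\[
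\sum_j(A_{ij}-A_{hj})(\log A_{ij}-\log A_{hj})=(x_i-x_h)^TB(z_i-z_h)=0 .
\]
Each summand is nonnegative, so all rows of $A$ equal one positive probability vector $\pi$, and $\sum_i\pi_ix_i=0$. Thus $x_i^TB(x_j-x_\ell)=\log(\pi_j/\pi_\ell)$ for every $i$. Averaging over $i$ with weights $\pi_i$ gives $\pi_j=\pi_\ell$. Hence $\bar x=0$, and $x_i^TBx_j$ is independent of $j$, so it equals $x_i^TB\bar x=0$.

If the span $E$ has dimension $r$, then $(B+B^T)E\subset E^\perp$ gives $r-\dim\ker(B+B^T)\le d-r$, which is the rank bound.
\end{proof}

Polygons therefore come in large families. For an isotropic subspace $E$ of dimension $r\ge2$, let $\mathcal P_n(E)$ be the set of configurations that span $E$ and have $\bar x=0$. The tangent spaces to the unit sphere of $E$ at two noncollinear points together span $E$. The constraint $\bar x=0$ is thus regular, and $\mathcal P_n(E)$ is a manifold of equilibria of dimension
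\[
n(r-1)-r .
\]
We call a nonempty relatively open set $\M\subset\mathcal P_n(E)$ a \emph{continuous attractor of rank $r$} if:
\begin{enumerate}
\item[(a)] every point of $\M$ is stable in $(\Sp)^n$;
\item[(b)] the initial conditions that converge to a point of $\M$ form an open subset of $(\Sp)^n$, the basin, and the convergence is exponential;
\item[(c)] for almost every point of the basin, the $n$ limit tokens are pairwise distinct.
\end{enumerate}

\subsection{Stability analysis}

The first theorem answers our question.

\begin{theorem}\label{parity}
Let $d\ge3$ and let $V$ satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item If $p$ is odd, then for all $n$, $m$, $Q$ and $K$, every polygon of rank at least two is unstable.
\item If $p$ is even, then there are $Q,K\in\R^{1\times d}$ such that \eqref{sa} has a continuous attractor of rank $d-1$ for all sufficiently large $n$.
\end{enumerate}
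\end{theorem}

In particular, a positive definite $V$ satisfying Assumption~\ref{ass} admits stable noncollinear polygons exactly when $d$ is even. The second theorem shows that the attractors are robust and can have the largest rank that generic weights allow.

\begin{theorem}\label{robust}
Let $d\ge3$ and let $V_0$ satisfy Assumption~\ref{ass} with $p$ even. Suppose that $m\le d/2$ or that $d$ is even. If $m\ge2$, suppose also that the eigenvalues of $V_0$ are distinct. Put $r=\max\{d-m,d/2\}$.

There are $Q_0,K_0\in\R^{m\times d}$, a neighborhood of $(Q_0,K_0,V_0)$ in the space of all weights, and $n_0$, such that \eqref{sa} has a continuous attractor of rank $r$ for all weights in this neighborhood and all $n\ge n_0$. The rate of convergence is bounded below independently of $n$. For generic $Q,K\in\R^{m\times d}$ and invertible $V$, no polygon has rank larger than $r$.
\end{theorem}

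The proofs rest on five lemmas. The first finds, inside the Jacobian, a $d\times d$ matrix that depends on the tokens only through $C$.

\begin{lemma}\label{lin}
Let $V$ be invertible, let $x$ be a polygon, and put
\begin{equation}\label{M}
M=(I-C+CB^T)V .
\end{equation}
Every nonzero eigenvalue of $M$ is an eigenvalue of the Jacobian of \eqref{sa} on the tangent space at $x$. Moreover,
\begin{equation}\label{det}
M=(I+CB^T)(I-C)V,\qquad \det M=\det(I-C)\det V .
\end{equation}
\end{lemma}

\begin{proof}
Let $u=(u_1,\dots,u_n)$ be a tangent vector. By Lemma~\ref{char} all scores vanish and $\bar x=0$, so the variation of the softmax denominator does not contribute to that of $z_i$:
\begin{equation}\label{dz}
\delta z_i=\frac1n\sum_ju_j+\frac1n\sum_j\big(u_i^TBx_j+x_i^TBu_j\big)x_j .
\end{equation}
Since $z_i=0$, the Jacobian is $(Ju)_i=P_iV\delta z_i$.

Let $M\zeta=\mu\zeta$ with $\mu\ne0$ and $0\neq\zeta\in\mathbb C^d$, and take $u_i=P_iV\zeta$. The mean of the $u_j$ is $(I-C)V\zeta$. By isotropy, $u_i^TBx_j=x_j^TB^TV\zeta$, which contributes $CB^TV\zeta$ to \eqref{dz}. Also $x_i^TBu_j=x_i^TBV\zeta$ is independent of $j$, and contributes nothing. Hence $\delta z_i=M\zeta=\mu\zeta$. This shows both that $u\ne0$ and that $Ju=\mu u$.

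Isotropy also gives $CB^TC=0$. This yields the factorization and $(CB^T)^2=0$, so $\det(I+CB^T)=1$.
\end{proof}

We turn to a sufficient condition for stability. A \emph{stabilizing datum} is a quadruple $(V_0,B_0,R_0,C_0)$ with these properties:
\begin{itemize}
\item $R_0\in\R^{(d-r)\times d}$ has orthonormal rows, $2\le r<d$, and $B_0^T$ vanishes on $E_0=\ker R_0$;
\item $C_0$ is positive semidefinite, with trace one and range $E_0$;
\item the matrices $M_0=(I-C_0+C_0B_0^T)V_0$ and $F_0=R_0V_0C_0B_0^TR_0^T$ are Hurwitz.
\end{itemize}
A triple $(V,B,R)$ is \emph{admissible} if $R\in\R^{(d-r)\times d}$ has orthonormal rows and $E=\ker R$ is isotropic for $B$. We measure the distance from the polygons in $E$ by
\[
\rho(x)=\|\bar x\|+\max_i\|Rx_i\| .
\]

\begin{lemma}\label{stab}
For every stabilizing datum there are $\epsilon,\kappa,L>0$, independent of $n$, with the following property. Let $(V,B,R)$ be admissible and within $\epsilon$ of $(V_0,B_0,R_0)$, and let $\|C(x(0))-C_0\|\le\epsilon$ and $\rho(x(0))\le\epsilon$. Then for all $t'\ge t\ge0$,
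\begin{equation}\label{decay}
\rho(x(t))\le Le^{-\kappa t}\rho(x(0)),\qquad
\max_i\|x_i(t')-x_i(t)\|\le Le^{-\kappa t}\rho(x(0)).
\end{equation}
In particular, $x(t)$ converges to a polygon contained in $E$.
\end{lemma}

\begin{proof}
We work in the region where $(V,B,R,C)$ is within $\eta$ of the datum and $\rho\le\eta$, for a small $\eta$. All implied constants depend only on the datum.

Write $w_i=Rx_i$ and $x_i=x_i'+R^Tw_i$, with $x_i'\in E$. Since $B_0^T(I-R_0^TR_0)=0$, we have $B^Tx_i'=O(\eta)$. By isotropy, the scores are
\[
s_{ij}=w_i^TRBx_j+x_i'^{\,T}BR^Tw_j=w_i^TR_0B_0x_j+O(\eta\rho).
\]
They are $O(\rho)$, so $nA_{ij}=1+s_{ij}-\frac1n\sum_\ell s_{i\ell}+O(\rho^2)$. With $G=C_0B_0^TR_0^T$, this gives
\[
z_i=\bar x+Gw_i+O(\eta\rho).
\]
Put $\xi_i=w_i-R\bar x$, so that $\sum_i\xi_i=0$. Because $GR_0=C_0B_0^T$,
\[
z_i=(I+C_0B_0^T)\bar x+G\xi_i+O(\eta\rho).
\]
Now $\dot w_i=RVz_i-(x_i^TVz_i)w_i=R_0V_0z_i+O(\eta\rho)$. Subtracting the mean over $i$ gives the first equation below, and averaging \eqref{sa} gives the second:
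\begin{equation}\label{cascade}
\dot\xi_i=F_0\xi_i+O(\eta\rho),\qquad
\dot{\bar x}=M'\bar x+\frac1n\sum_iP_iV_0G\xi_i+O(\eta\rho).
\end{equation}
Here $M'=(I-C_0)V_0(I+C_0B_0^T)$. Since $B_0^TC_0=0$, the matrix $M_0$ factors as in \eqref{det}, and $M'$ is similar to it.

Choose $\kappa>0$ and inner-product norms $|\cdot|_M$ and $|\cdot|_F$ in which $e^{tM'}$ and $e^{tF_0}$ have norm at most $e^{-3\kappa t}$. Let
\[
U=|\bar x|_M+\Theta\max_i|\xi_i|_F ,
\]
with $\Theta$ so large that the sum in \eqref{cascade} has $|\cdot|_M$-norm at most $\kappa\Theta\max_i|\xi_i|_F$. The functions $U$ and $\rho$ are comparable, uniformly in $n$. For small $\eta$, the upper Dini derivative of $U$ satisfies
\[
D^+U\le-2\kappa U+O(\eta)U\le-\kappa U .
\]
As $\dot x_i=O(\rho)$, both bounds \eqref{decay} hold while the trajectory stays in the region. They show that $\rho$ and $\|C-C_0\|$ remain $O(\epsilon)$. If $\epsilon$ is a small enough multiple of $\eta$, the trajectory never leaves.
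\end{proof}

From now on we take $\epsilon$ smaller than the least nonzero eigenvalue of $C_0$. A configuration in $E$ with $\|C-C_0\|<\epsilon$ then spans $E$.

\begin{lemma}\label{attr}
For every stabilizing datum there are $n_0$ and a neighborhood of $(V_0,B_0,R_0)$ such that, for all admissible triples in it and all $n\ge n_0$,
\[
\M=\{x\in\mathcal P_n(E):\|C(x)-C_0\|<\epsilon\}
\]
is a continuous attractor of rank $r$.
\end{lemma}

\begin{proof}
Write $C_0=\sum_{k=1}^rc_kf_kf_k^T$ with orthonormal $f_k$. The $2^r$ unit vectors $\sum_k\pm\sqrt{c_k}f_k$ have mean zero and second moment $C_0$. Write $n=2^rN+n'$ with $2\le n'<2^r+2$. Take $N$ copies of these vectors and a regular $n'$-gon in a plane of $E_0$. For large $n$, this configuration has $\bar x=0$ and $\|C-C_0\|<\epsilon/2$. A rotation close to the identity carries it into $E$, so $\M\ne\emptyset$.

A trajectory that starts within $\delta$ of a point of $\M$ stays within $O(\delta)$ of it, by \eqref{decay}. For small $\delta$ its limit lies in $\M$. This proves (a) and (b).

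For (c), consider the map $\Phi(x)=(\bar x,Rx_1,\dots,Rx_n)$. At a point of $\M$, the kernel of $D\Phi$ is the tangent space of $\M$. Differentiating the first bound in \eqref{decay} shows that the linearized flow contracts exponentially on the quotient by this space. So $\M$ is a normally hyperbolic attracting manifold of equilibria. By Fenichel's theorem \cite[Theorem~9.1]{fen}, a neighborhood of each point of such a manifold is fibered by the stable manifolds of the individual equilibria, and the projection $x(0)\mapsto x(\infty)$ is $C^1$. It is a retraction, hence a submersion near $\M$, and by flow invariance a submersion on the whole basin. Preimages of null sets are therefore null.

It remains to show that $\{x_i=x_j\}$ is null in $\M$. At a point of this set the other tokens sum to $-2x_i$. They are not collinear, since $x$ would then have rank one. Their tangent spaces thus span $E$, and they can compensate any motion of $x_i$ and $x_j$ in the constraint $\bar x=0$. Hence $\{x_i=x_j\}$ is a submanifold of codimension $r-1\ge1$.
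\end{proof}

The next lemma constructs the building block of a stabilizing datum.

\begin{lemma}\label{design}
Let $V\in\R^{b\times b}$, $b\ge2$, be symmetric and not a multiple of $I$, with $\det(-V)>0$. Let $0<\tau\le1$ and $\tau<b-1$. There are a unit vector $q$, a vector $k$, and a positive semidefinite $C$ with trace $\tau$ and range $q^\perp$, such that
\[
(I-C+Ckq^T)V\ \text{ is Hurwitz},\qquad q^TVCk<0 .
\]
\end{lemma}

\begin{proof}
Choose a unit vector $q$ that is not an eigenvector of $V$ and has $q^TV^{-1}q\ne0$. In the splitting $q^\perp\oplus\R q$, write
\[
V=\begin{bmatrix}H&h\\h^T&v\end{bmatrix},\qquad
I-C=\begin{bmatrix}S&0\\0&1\end{bmatrix},\qquad
N=(I-C)V=\begin{bmatrix}SH&Sh\\h^T&v\end{bmatrix}.
\]
Then $h\ne0$ and $\det H=(q^TV^{-1}q)\det V\ne0$. We may use any symmetric $S$ with $0\prec S\prec I$ and $\tr S=b-1-\tau$.

\emph{Choice of $C$.} Consider the homogeneous polynomial
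\[
D(S)=\det[\,h,\ HSh,\ \dots,\ (HS)^{b-2}h\,]
\]
on symmetric matrices. We claim that it is not identically zero. Write $H=T\Sigma T^T$, with $\Sigma$ a diagonal matrix of signs. We may assume that no entry of $T^{-1}h$ is zero. Indeed, a small circular or hyperbolic rotation in a coordinate plane preserves $\Sigma$, and can be used to mix a nonzero entry into a zero one. Take $S=T^{-T}\Sigma\Delta T^{-1}$, with $\Delta$ diagonal with distinct entries. Then $HS=T\Delta T^{-1}$, and $D(S)\ne0$ by the Vandermonde formula.

The positive multiples of the allowed matrices $S$ form a nonempty open set. So some allowed $S$ has $D(S)\neq0$, and we fix it. The pair $(SH,h^T)$ is then observable.

\emph{Choice of $k$.} A complex eigenvector of $N$ annihilated by $q^T$ would give an eigenvector of $SH$ annihilated by $h^T$, so there is none. Since $N$ is invertible and $q^TV=q^TN$, the Hautus test shows that $(N,q^TV)$ is observable. By the pole placement theorem \cite{sontag}, every real monic polynomial $\chi$ of degree $b$ is the characteristic polynomial of
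\[
N+gq^TV=(I+gq^T)N
\]
for some $g\in\R^b$. Put $\nu=\det(-N)=\det S\det(-V)>0$, and choose
\[
\chi(s)=(s+\sigma)^{b-1}(s+\nu\sigma^{1-b}),\qquad\sigma>0 .
\]
Comparing constant terms gives $\nu=(1+q^Tg)\nu$. Hence $g\in q^\perp$, and $g=Ck$ for some $k$. Comparing traces gives
\[
q^TVCk=-(b-1)\sigma-\nu\sigma^{1-b}-\tr N ,
\]
which is negative for large $\sigma$.
\end{proof}

When $Q$ is square it generically has no kernel, but an isotropic subspace can still persist.

\begin{lemma}\label{persist}
Consider a stabilizing datum with $d=2r$. Every $B\in\R^{d\times d}$ near $B_0$ has an isotropic subspace of dimension $r$, which tends to $E_0$ as $B\to B_0$.
\end{lemma}

\begin{proof}
Write $B$ in blocks with respect to $E_0\oplus E_0^\perp$. The graph of $T:E_0\to E_0^\perp$ is isotropic if and only if
\[
B_{11}+B_{12}T+T^TB_{21}+T^TB_{22}T=0 .
\]
At $B_0$ we have $B_{11}=B_{12}=0$. The square block $B_{21}$ is invertible, because the invertible matrix $F_0$ factors through $B_{21}^T$. The derivative of the equation at $T=0$ is the isomorphism $T\mapsto T^TB_{21}$, and the implicit function theorem applies.
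\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{robust}]
Suppose first that $m\le d/2$. Pair up the positive eigenvalues of $V_0$, and then the negative ones, of which at most one is left over. This produces $\lfloor d/2\rfloor$ pairs. By merging, we split $\R^d$ orthogonally into $m$ invariant subspaces, each of dimension at least two and with an even number of positive eigenvalues. On none of them is $V_0$ scalar.

Apply Lemma~\ref{design} on each subspace with $\tau=1/m$. The condition $\tau<b-1$ holds because either $m\ge2$ or $b=d\ge3$. We obtain $q_a,k_a,C_a$ for $a=1,\dots,m$. Let $Q_0$ have rows $q_a^T$, let $K_0$ have rows $k_a^T$, and put
\[
B_0=Q_0^TK_0,\qquad R_0=Q_0,\qquad C_0=C_1\oplus\dots\oplus C_m .
\]
Then $M_0$ is block diagonal with Hurwitz blocks, and $F_0=\diag(q_a^TV_0C_ak_a)$ is Hurwitz. This is a stabilizing datum with $r=d-m$. For nearby weights, $R=(QQ^T)^{-1/2}Q$ gives an admissible triple close to the datum. Lemmas~\ref{stab} and~\ref{attr} give the conclusion.

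If $d$ is even and $m>d/2$, take the datum for head dimension $d/2$ and append zero rows to $Q_0$ and $K_0$. For nearby weights, Lemma~\ref{persist} supplies the admissible triple.

Finally, $x^TBx$ is an arbitrary sum of $m$ products of two linear forms. So $B+B^T$ generically has rank $\min\{2m,d\}$, and Lemma~\ref{char} bounds the rank of every polygon by $r$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{parity}]
Part 2 is the case $m=1$ of Theorem~\ref{robust}. For part 1, let $x$ be a polygon of rank at least two. All eigenvalues of $C$ are then smaller than one. By \eqref{det}, $\det(-M)$ has the sign $(-1)^p=-1$. The monic polynomial $\det(sI-M)$ therefore has a positive root. By Lemma~\ref{lin} this root is an eigenvalue of the Jacobian, so $x$ is unstable.
\end{proof}

\begin{remark}
Part 2 contradicts the last assertion of \cite[Theorem~2]{alt}. The argument given there follows perturbations along the principal eigenvector of $V$. These do not in general form an invariant subspace of the linearization, and the terms that come from differentiating $A$ are of first order and can have either sign.

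The assertion does hold for weak attention when $V\succ0$. Since $x_j^TBx_j=0$, subtracting $\frac12(\lambda_1+\lambda_d)I$ from $V$ gives $|x_j^TB^TVx_j|\le\frac12(\lambda_1-\lambda_d)\|B\|$. Hence
\[
\tr M\ge\lambda_2+\dots+\lambda_d-\tfrac12(\lambda_1-\lambda_d)\|B\| .
\]
By Lemma~\ref{lin}, all polygons are unstable when the right-hand side is positive.
\end{remark}

\begin{remark}
A polygon of rank one consists of two equal antipodal groups, so for odd $n$ part 1 covers all polygons. Parity need not govern rank one. Let $d=n=2$ and $x_1=-x_2=u$, where $u^TBu=0$, and let $v$ be a unit vector orthogonal to $u$. By \eqref{dz}, the eigenvalues of the Jacobian are
\[
(v^TVu)(v^TBu+u^TBv),\qquad v^TVv+(v^TVu)(v^TBu).
\]
If $u$ is not an eigenvector of $V$, a suitable $B$ makes both negative.
\end{remark}

\section{Random initial conditions}

Theorems~\ref{parity} and~\ref{robust} are local. The next theorem shows that polygons can also be the typical outcome for tokens spread over nearly the whole sphere.

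\begin{theorem}\label{random}
Let $d=2r\ge4$ and $0<\varepsilon<1$. There are a compact set $\Omega\subset\Sp$ of normalized area greater than $1-\varepsilon$, an open set $\mathcal W$ of pairs $(B,V)\in(\R^{d\times d})^2$, and $L_1,\gamma>0$, with the following properties.
\begin{enumerate}
\item $\mathcal W$ contains pairs in which $V$ is positive definite with distinct eigenvalues.
\item Let $(B,V)\in\mathcal W$, and let $x_1(0),\dots,x_n(0)$ be independent and uniform on $\Omega$. With probability at least $1-L_1e^{-\gamma n}$, the trajectory converges to a polygon of rank $r$ with $n$ distinct tokens, whose empirical measure is within $\varepsilon$, in $W_1$, of the uniform measure on a great $(r-1)$-sphere.
\end{enumerate}
\end{theorem}

We first solve a symmetric model with infinitely many tokens. Write a point of $\R^d$ as $(y,w)\in\R^r\times\R^r$, and let
\[
\Omega=\{(y,w)\in\Sp:\ \|y\|^2\|w\|^2-(y^Tw)^2\ge\omega^2\}.
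\]
Since $r\ge2$, its normalized area exceeds $1-\varepsilon$ for small $\omega>0$. On $\Omega$ we have $w\ne0$, and the component of $y$ orthogonal to $w$ has length at least $\omega$. Put $c=\omega/(4r)$, $a=2/c$, $\beta=r(a+c)$, and
\[
V_0=\begin{bmatrix}aI&I\\I&cI\end{bmatrix},\quad
B_0=\begin{bmatrix}0&0\\-\beta I&0\end{bmatrix},\quad
R_0=\begin{bmatrix}0&I\end{bmatrix},\quad
C_0=\begin{bmatrix}I/r&0\\0&0\end{bmatrix}.
\]
The matrix $V_0$ is positive definite. We have $F_0=-(\beta/r)I$, and $M_0$ is the Kronecker product of a $2\times2$ matrix of trace $-a/r$ and determinant $1-1/r$ with $I$. So this is a stabilizing datum, with $E_0=\{w=0\}$.

For a point $X\in\Sp$ and a probability measure $\mu$ on $\Sp$, let
\[
z(X,\mu)=\frac{\int X'e^{X^TBX'}\,d\mu(X')}{\int e^{X^TBX'}\,d\mu(X')},\qquad
f(X,\mu)=(I-XX^T)Vz(X,\mu).
\]
For bounded weights, $f$ is Lipschitz in $X$, in $\mu$ with respect to $W_1$, and in $(B,V)$. Let $\mu_0$ be the uniform probability measure on $\Omega$. By the usual contraction argument \cite{dob}, for the weights $(B_0,V_0)$ there is a unique flow $X_t:\Sp\to\Sp$ with
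\[
\dot X_t=f(X_t,\mu_t),\qquad X_0=\mathrm{id},\qquad \mu_t=(X_t)_\#\mu_0 .
\]

\begin{lemma}\label{mf}
As $t\to\infty$, $R_0X_t\to0$ uniformly on $\Omega$, and $\mu_t$ converges to the uniform measure $\mu_\infty$ on the unit sphere of $E_0$.
\end{lemma}

\begin{proof}
The maps $(y,w)\mapsto(Oy,Ow)$, with $O$ orthogonal, commute with $V_0$ and $B_0$ and preserve $\mu_0$. By uniqueness they preserve $\mu_t$. In particular $\mu_t$ has mean zero. Points with $w=0$ are therefore at rest, and no other trajectory reaches them in finite time.

Let $w\ne0$, $\hat w=w/\|w\|$ and $s=\beta\|w\|$. Invariance under the orthogonal maps, including $O=-I$, gives $z((y,w),\mu_t)=-(\alpha\hat w,\alpha'\hat w)$, where
\[
\alpha=\frac{\mathbb E[Y\sinh(sY)]}{\mathbb E\cosh(sY)},\qquad
\alpha'=\frac{\mathbb E[Y'\sinh(sY)]}{\mathbb E\cosh(sY)} .
\]
Here $Y$ and $Y'$ are the first coordinates of the $y$ part and the $w$ part of a point with law $\mu_t$. Put $\theta(t)=\mathbb E|Y|$. By symmetry, $\theta(t)\ge\frac1r\int\|y\|\,d\mu_t$.

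Both $|Y|$ and $\sinh(s|Y|)$ increase with $|Y|$, so Chebyshev's association inequality gives $\mathbb E[Y\sinh(sY)]\ge\theta\,\mathbb E|\sinh(sY)|$. Using also $|Y'|\le1$ and $Y\sinh(sY)\ge sY^2$, we obtain
\begin{equation}\label{alpha}
\theta|\alpha'|\le\alpha,\qquad \alpha\ge\frac{\beta\theta^2}{\cosh\beta}\,\|w\| .
\end{equation}

Follow a trajectory $X_t=(y,w)$ that starts in $\Omega$. We remove the normalization by putting $(\tilde y,\tilde w)=\phi X_t$, where $\dot\phi=\phi X_t^TV_0z$ and $\phi(0)=1$. Then
\[
\dot{\tilde y}=-\phi(a\alpha+\alpha')\hat w,\qquad
\dot{\tilde w}=-\phi(\alpha+c\alpha')\hat w .
\]
Thus $\hat w$ is constant, and so is the component of $\tilde y$ orthogonal to it. In particular, $\phi\ge\|\tilde y\|\ge\omega$ at all times.

Initially $\theta\ge\omega/r>c$. As long as $\theta>c$, the first bound in \eqref{alpha} gives $\alpha+c\alpha'\ge0$, so $\|\tilde w\|\le1$. On every trajectory from $\Omega$ we then have
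\[
\|y\|\ge\frac{\omega}{\sqrt{1+\omega^2}}\ge\frac\omega2 ,
\]
and hence $\theta\ge2c$. By continuity, $\theta\ge2c$ for all $t$. Consequently $\alpha+c\alpha'\ge\alpha/2$, and \eqref{alpha} gives
\[
\frac{d}{dt}\|\tilde w\|\le-\frac{2\beta c^2}{\cosh\beta}\,\|\tilde w\| .
\]
Since $\|w\|\le\|\tilde w\|/\omega$, the first claim follows. Every limit point of $\mu_t$ is an orthogonally invariant probability measure on the unit sphere of $E_0$, and so equals $\mu_\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{random}]
Let $\delta>0$. By Lemma~\ref{mf}, fix $T$ with $\sup_\Omega\|R_0X_T\|\le\delta$ and $W_1(\mu_T,\mu_\infty)\le\delta$.

Consider \eqref{sa} with weights $(B,V)$ near $(B_0,V_0)$ and initial tokens in $\Omega$. If $\mu_t^n$ is its empirical measure, then $\dot x_i=f(x_i,\mu^n_t)$. Put $D(t)=\max_i\|x_i(t)-X_t(x_i(0))\|$. We have
\[
W_1(\mu_t^n,\mu_t)\le D(t)+\mathrm{Lip}(X_t)\,W_1(\mu_0^n,\mu_0).
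\]
The Lipschitz bounds on $f$ and Gr\"onwall's inequality therefore give
\[
D(T)+W_1(\mu^n_T,\mu_T)\le L_T\big(W_1(\mu^n_0,\mu_0)+\|B-B_0\|+\|V-V_0\|\big),
\]
with $L_T$ independent of $n$.

Choose $\delta'>0$ and an open neighborhood $\mathcal W$ of $(B_0,V_0)$ so that the right-hand side is at most $\delta$ whenever $W_1(\mu^n_0,\mu_0)\le\delta'$. By Lemma~\ref{persist}, we may shrink $\mathcal W$ so that each of its pairs extends to an admissible triple within $\delta$ of the datum. Small symmetric perturbations of $V_0$ give part 1.

The measure $\mu_\infty$ has mean zero and second moment $C_0$. So on the event $W_1(\mu^n_0,\mu_0)\le\delta'$, the quantities
\[
\rho(x(T)),\qquad\|C(x(T))-C_0\|,\qquad W_1(\mu^n_T,\mu_\infty)
\]
are all $O(\delta)$. For small $\delta$, Lemma~\ref{stab} applies from time $T$ on, and each token moves by only $O(\delta)$ afterwards. The limit then lies in the set $\M$ of Lemma~\ref{attr}, and its empirical measure is within $\varepsilon$ of $\mu_\infty$. The initial law is absolutely continuous, so by (c) the limit tokens are almost surely distinct.

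Finally, the $1$-Lipschitz functions on $\Sp$ that vanish at a given point have a finite $\delta'/4$-net in the uniform norm. Hoeffding's inequality for each member of the net shows that $W_1(\mu^n_0,\mu_0)>\delta'$ has probability at most $L_1e^{-\gamma n}$. Increasing $L_1$ covers $n<n_0$.
\end{proof}

\section{Examples}

Both examples can be checked by hand. They use the fact that a regular $n$-gon in a plane, $n\ge3$, has mean zero and second moment equal to half the projection onto that plane.

\begin{example}
Let $d=3$, $m=1$, and
\[
V=\begin{bmatrix}0&2&0\\2&0&2\\0&2&1\end{bmatrix},\qquad
Q=\begin{bmatrix}0&0&1\end{bmatrix},\qquad
K=\begin{bmatrix}-6&-4&0\end{bmatrix}.
\]
The eigenvalues of $V$ are approximately $3.14$, $0.48$ and $-2.63$, so $p=2$. With $R_0=Q$ and $C_0=\diag(\frac12,\frac12,0)$ we find
\[
M_0=\begin{bmatrix}0&-5&-3\\1&-4&-1\\0&2&1\end{bmatrix},\qquad
\det(sI-M_0)=(s+1)^3,\qquad F_0=-4 .
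\]
By Lemma~\ref{stab}, every regular $n$-gon on the equator is stable, for every $n\ge3$, and nearby trajectories converge to polygons on the equator. The equator contains no eigenvector of $V$.
\end{example}

\begin{example}
Let $d=4$, let $e_1,\dots,e_4$ be the standard basis, and let
\[
V=\begin{bmatrix}2&1\\1&2\end{bmatrix}\oplus\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad
B=-10\,(e_2e_1^T+e_4e_3^T).
\]
The eigenvalues of $V$ are $4,3,2,1$. Take $E_0=\mathrm{span}(e_1,e_3)$ and $C_0=\diag(\frac12,0,\frac12,0)$. The two blocks of $M_0$ have characteristic polynomials $s^2+2s+\frac32$ and $s^2+\frac12s+4$, and $F_0=-5I$. So all regular $n$-gons in $E_0$ with $n\ge3$ are stable. By Lemma~\ref{persist}, after any small change of $B$ and $V$ the same holds in a nearby plane.
\end{example}

\section{Extensions of the model}

\begin{itemize}
\item \emph{Discrete time.} The update $x_i^+=(x_i+hVz_i)/\|x_i+hVz_i\|$ of \cite{survey} equals $x_i+hP_iVz_i+O(h^2\|z_i\|^2)$. Its Jacobian at a polygon is $I+hJ$, so part 1 of Theorem~\ref{parity} holds for every $h>0$. The variables in \eqref{cascade} are linear in $x$, so the function $U$ satisfies $U^+\le(1-\kappa h+O(h^2))U$. For small $h$, our attractors keep properties (a) and (b).

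\item \emph{Nonsymmetric $V$.} Lemmas~\ref{char} and~\ref{lin} do not use symmetry. Part 1 of Theorem~\ref{parity} therefore holds for every real $V$ with $\det(-V)<0$.

\item \emph{Layer-dependent weights.} The proof of Lemma~\ref{stab} never differentiates the weights. When $E=\ker Q$ is fixed, it remains valid if $K$ and $V$ vary with time inside the allowed neighborhood.

\item \emph{Cases not covered.} If $V$ is singular, Lemma~\ref{char} fails and there can be further polygons. If $d$ is odd and $m>d/2$, appending zero rows gives stable polygons for even $p$, but we do not obtain an open set of weights. In Theorem~\ref{random} the weights depend on $\varepsilon$, and we have not proved the statement with $\Omega$ equal to the whole sphere.
\end{itemize}

\section{Conclusion}

Attention can stabilize noncollinear polygons exactly when the value matrix has an even number of positive eigenvalues. When it does, the tokens come to rest because the scores and the mean vanish, without having merged. Multistability of self-attention can thus mean a continuum of stable states, of dimension proportional to the number of tokens, for an open set of weights. Whether trained transformers come close to this regime is an open question.

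\end{document}
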